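# Semidefinite Representability of Moment Cones in Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arima, Kim and Kojima reformulated a class of polynomial optimization problems (POPs) as linear problems over a moment cone, and relaxed this cone for computation. We ask when the closed moment cone itself can be described by linear matrix inequalities with auxiliary variables, and prove three classification theorems. First, for the full monomial support over a polyhedral cone, we settle every dimension and degree. In particular, the cone of completely positive tensors of order $\tau\ge2$ in $n$ variables has such a description if and only if $n\le 2$, or $\tau=2$ and $n\le4$. Second, over the nonnegative orthant, a moment matrix cone of order at least five has such a description if and only if its exponent vectors are collinear. Third, for the full support in even degree at least four, we settle every closed semialgebraic cone, convex or not. It follows that the moment cone of degree at least four of a compact semialgebraic set has such a description if and only if the set has dimension at most one.

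**Key words.** Moment cone, completely positive tensor, doubly nonnegative cone relaxation, spectrahedral shadow, sums of squares.

**AMS Classification.** 90C22, 90C23, 14P10

## 1 Introduction

Let $\mathbb L\subset\mathbb R^n$ be a closed cone, and let $\psi,h_0,\dots,h_\ell$ be forms of degree $\tau$ with exponents in a finite set $\mathcal H$. Arima, Kim and Kojima [2] studied the POP

$$\text{minimize } \psi(x)\quad\text{subject to}\quad h_0(x)=1,\ \ h_j(x)=0\ (j=1,\dots,\ell),\ \ x\in\mathbb L. \tag{1}$$

Under a hierarchy of copositivity and a condition on zeros at infinity, they showed that (1) has the same value as a linear problem over the moment cone $\mathbb M(\mathcal H,\mathbb L)$. For computation, they took $\mathbb L=\mathbb R^n_+$ and $\mathcal H=\mathcal F+\mathcal F$. They then replaced the resulting moment matrix cone by a doubly nonnegative cone, at the cost of exactness.

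The purpose of this paper is to decide when some other semidefinite program (SDP) avoids this loss. We call a moment cone *representable* if its closure is a spectrahedral shadow, that is, a linear image of the solution set of a linear matrix inequality. If the cone is not representable, then no fixed SDP description of any size can replace it.

The classical positive cases are binary forms, ternary quartics on $\mathbb R^3$ [12], and completely positive matrices of order at most four [6]. Scheiderer [19] added all curves. He also found the first negative cases [20]: the polynomials of degree at most $\tau$ that are nonnegative on a semialgebraic set with interior in $\mathbb R^m$ do not form a shadow if $m=2$, $\tau\ge6$ or $m\ge3$, $\tau\ge4$. Bodirsky, Kummer and Thom [4] excluded completely positive matrices of order five, and Nishijima [14] extended their result to symmetric cones.

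On the orthant, these results leave $(n,\tau)=(3,3),(3,4),(3,5),(4,3)$ undecided. For a sparse support, [4] gives a criterion in terms of sums of squares, but does not determine the supports that meet it. We obtain the following classifications.

- For the full support and polyhedral $\mathbb L$, we determine all representable cases (Theorem 3.1). Ternary cubics on $\mathbb R^3_+$ already fail.
- On the orthant, a moment matrix cone with $|\mathcal F|\ge5$ is representable exactly when $\mathcal F$ is collinear (Theorem 3.3).
- For the full support and even $\tau\ge4$, we treat every closed semialgebraic cone (Theorem 3.4). Only curves and, for $\tau=4$, entire projective planes can occur.

The main device is the hierarchy of copositivity itself. Suppose that $p\ge0$ on a compact set and $h\ge0$ on $Z=\{p=0\}$. Then $h+\delta+\lambda p\ge0$ for each $\delta>0$ and large $\lambda$. An SDP description writes all these functions as sums of squares from one finite-dimensional space. Letting $\delta\to0$ gives such a certificate for $h$ on $Z$, and we choose $Z$ so that none exists. Singular points were used against particular SDP hierarchies by Gouveia and Netzer [9], and limits of rescaled sums of squares were used by Reznick [18].

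Section 2 contains notation and an example. The theorems are stated in Section 3 and proved in Section 4. Section 5 treats nonhomogeneous problems, Section 6 treats the doubly nonnegative cone relaxation, and Section 7 lists the cases left open.

## 2 Preliminaries

### 2.1 Notation and symbols

For a finite set $\mathcal H\subset\mathbb Z^n_+$, let $\mathbb R[x,\mathcal H]$ be the span of the monomials $x^\beta$ $(\beta\in\mathcal H)$. We use the same notation for rational exponents, in which case the functions are considered on the open orthant. Define

$$\mathbb M(\mathcal H,\mathbb L)=\operatorname{cone}\operatorname{conv}\{(x^\beta:\beta\in\mathcal H):x\in\mathbb L\},$$
$$\operatorname{Pos}(\mathcal H,\mathbb L)=\{f\in\mathbb R[x,\mathcal H]:f\ge0\text{ on }\mathbb L\}.$$

For homogeneous $\mathcal H$, the first cone is the moment cone of [2]. We write $\mathbb M_\tau(\mathbb L)$ and $\operatorname{Pos}_\tau(\mathbb L)$ when $\mathcal H$ consists of all exponents of degree $\tau$. The *moment matrix cone* of $\mathcal F$ is $\mathbb M(\mathcal F+\mathcal F,\mathbb R^n_+)$, and its *order* is $|\mathcal F|$. For a space $U$ of functions, $\Sigma(U)$ denotes the set of finite sums of squares of elements of $U$.

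We use semialgebraic choice, stratification and triangulation [3], together with the following facts.

**(F1)** Shadows are preserved by linear images, linear preimages and finite intersections. The linear functionals that are nonnegative on a shadow form a shadow (see [9, 20]). Hence $\mathbb M(\mathcal H,\mathbb L)$ is representable if and only if $\operatorname{Pos}(\mathcal H,\mathbb L)$ is a shadow, and this property passes to subsets of $\mathcal H$.

**(F2)** Nonnegative ternary quartics are sums of squares [12]. A copositive matrix of order at most four is the sum of a positive semidefinite matrix and a nonnegative matrix [6]. A univariate matrix polynomial that is positive semidefinite on $\mathbb R$ equals $B(t)^TB(t)$ for a matrix polynomial $B$ [5]. In bounded degree, each of these statements gives an SDP description.

**(F3)** The closed convex hull of a semialgebraic set of dimension at most one is a shadow [19].

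**(F4)** If $f=\sum g_i^2$, the exponents of each $g_i$ lie in half the Newton polytope of $f$ [17]. This extends to rational exponents by clearing denominators.

**(F5)** Let $g(s,y)$ be a bounded semialgebraic function on $I\times(0,\eta)$, where $I$ is an open interval. There is an integer $d\ge1$ such that, for all but finitely many $s_0\in I$, the function $g(s,t^d)$ extends analytically from $t>0$ to a neighborhood of $(s_0,0)$. This is Puiseux's theorem with a parameter (see [15]).

### 2.2 An illustrative example

Minimize $st(s+t-1)$ over $\mathbb R^2_+$ subject to $(s+t-1)^2=0$. The optimal value is $0$. For $\delta>0$, the Lagrangian lower bound $-\delta$ is expressed by the nonnegativity on $\mathbb R^2_+$ of

$$\frac{(s+t-1)^2}{4\delta}+st(s+t-1)+\delta. \tag{2}$$

These polynomials use only the eight monomials $1,s,t,s^2,st,t^2,s^2t,st^2$. Lemmas 4.3 and 4.4 below show that the moment cone of this support is not representable. The same then holds for bivariate cubics on $\mathbb R^2_+$, and for polynomials of degree at most two in each variable.

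## 3 Main results

A polyhedral cone may be assumed to span the ambient space.

**Theorem 3.1** *Let $\mathbb L\subset\mathbb R^n$ be a convex polyhedral cone with nonempty interior, and let $k=n-\dim(\mathbb L\cap-\mathbb L)$. Then $\mathbb M_\tau(\mathbb L)$ is representable if and only if one of the following holds.*

*(a) $\tau=1$, or $n\le2$, or $\tau$ is odd and $k=0$.*

*(b) $\tau=2$ and $k\le4$.*

*(c) $\tau=3$ and $k\le2$.*

*(d) $\tau\in\{4,5\}$, $n=3$ and $k\le1$.*

Proof: See Section 4.5. ∎

The case $\mathbb L=\mathbb R^n_+$, where $k=n$, gives the following.

**Corollary 3.2** *For $\tau\ge2$, the cone $\mathbb M_\tau(\mathbb R^n_+)$ of completely positive tensors is representable if and only if $n\le2$, or $\tau=2$ and $n\le4$.*

Call $\mathcal F$ *exceptional* if it consists of the vertices of a triangle and one point in its relative interior.

**Theorem 3.3** *Let $\mathcal F\subset\mathbb Z^n_+$ be nonempty, finite and not exceptional. Its moment matrix cone is representable if and only if $\mathcal F$ is collinear or consists of at most four affinely independent points. In particular, for $|\mathcal F|\ge5$ it is representable if and only if $\mathcal F$ is collinear.*

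Proof: See Section 4.3. ∎

The model (1) allows nonconvex cones and cones without interior. The next theorem covers both.

**Theorem 3.4** *Let $\mathbb L\subset\mathbb R^n$ be a closed semialgebraic cone, let $X\subset\mathbb{RP}^{n-1}$ be the image of $\mathbb L\setminus\{0\}$, and let $\tau\ge4$ be even. Then $\mathbb M_\tau(\mathbb L)$ is representable if and only if*

*(a) $\dim X\le1$, or*

*(b) $\tau=4$ and $X$ is the union of finitely many projective planes and a set of dimension at most one.*

Proof: See Section 4.4. ∎

## 4 Proof

### 4.1 From semidefinite descriptions to sums of squares

The first lemma is known; see [20] and, for this formulation, [8, 10].

**Lemma 4.1** *Let $V$ be a finite-dimensional space of semialgebraic functions on a semialgebraic set $S$. If the cone $V_+$ of its nonnegative members is a shadow, then $V_+\subset\Sigma(U)$ for some finite-dimensional space $U$ of semialgebraic functions on $S$.*

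Proof: Write $V_+=\{\pi(w):A(w)\succeq0\}$ with $\pi$ and $A$ affine. By passing to the affine hull of the spectrahedron and removing the common kernel, we may assume that $A(w)\succ0$ for some $w$.

For $x\in S$, the affine function $w\mapsto\pi(w)(x)$ is nonnegative on the spectrahedron. By SDP duality it equals $\operatorname{tr}(A(w)B(x))+b(x)$ with $B(x)\succeq0$ and $b(x)\ge0$. Choose $B$ and $b$ semialgebraically. For feasible $w$,

$$\pi(w)(x)=\|A(w)^{1/2}B(x)^{1/2}\|_F^2+b(x).$$

Let $U$ be spanned by $b^{1/2}$ and the entries of $B^{1/2}$. ∎

**Lemma 4.2** *Let $u=(u_1,\dots,u_N)^T$ be a vector of linearly independent functions on a set $Y$. Suppose that $G_r\succeq0$, and that $u^{(r)}\to u$ and $(u^{(r)})^TG_ru^{(r)}\to f$ pointwise. Then $f=u^TGu$ for some $G\succeq0$. In particular, $\Sigma(U)$ is closed under pointwise limits whenever $\dim U<\infty$.*

Proof: Choose $y_1,\dots,y_N\in Y$ such that $E=(u_j(y_i))$ is invertible, and put $E_r=(u_j^{(r)}(y_i))$. The matrices $E_rG_rE_r^T$ are positive semidefinite with bounded diagonals. Since $E_r\to E$, the sequence $G_r$ is bounded. Let $G$ be an accumulation point. ∎

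A polyhedron $K\subset\mathbb R^m_+$ is *in flag position* if

$$F_j=\{y\in K:y_1=\dots=y_j=0\}$$

has dimension $m-j$ for $j=0,\dots,m$. The orthant is in flag position. So is every $m$-dimensional polytope in suitable affine coordinates: choose a complete flag of faces, and let $y_j\ge0$ expose the face of codimension $j$.

For $K=\mathbb R^m_+$, the next lemma is due to Bodirsky, Kummer and Thom [4, Theorem 3.15]. We give a different proof, which also covers polytopes.

**Lemma 4.3** *Let $\mathcal H\subset\mathbb Q^m_+$ be finite and let $K$ be in flag position. Suppose that the members of $\mathbb R[y,\mathcal H]$ that are nonnegative on $K$ form a shadow. Then there is a finite set $\mathcal A\subset\mathbb Q^m$ with*

$$\operatorname{Pos}(\mathcal H,\mathbb R^m_+)\subset\Sigma(\mathbb R[y,\mathcal A]).$$

Proof: Put $D_r=\operatorname{diag}(e^{-r^m},\dots,e^{-r^2},e^{-r})$. Call a set *large* if, for each $y>0$, it contains $D_ry$ for all sufficiently large $r$. For a nonzero polynomial $q$, the eventual sign of $q(D_ry)$ is the sign of its lexicographically lowest term, independently of $y$. So every semialgebraic set is large or has a large complement.

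The polyhedron $K$ is large. Indeed, let $c_0+\sum c_jy_j$ be nonzero and nonnegative on $K$. Its eventual sign is that of the first nonzero number among $c_0,c_m,\dots,c_1$. If this number is $c_0$, it is positive because $0\in K$. If it is $c_j$ with $j\geq1$, it is positive by evaluation on $F_{j-1}\setminus F_j$.

Identify semialgebraic functions that agree on a large set. The classes form an ordered field that is algebraic over $\mathbb R(y)$. Its natural valuation has residue field $\mathbb R$. Its value group lies in the divisible hull of the value group of $\mathbb R(y)$, which is generated by the values of $y_1,\dots,y_m$. Hence each nonzero class $g$ has the form $y^\alpha(c+\eta)$ with $\alpha\in\mathbb Q^m$, $c\in\mathbb R\setminus\{0\}$ and $\eta$ infinitesimal. This means that

$$g(D_ry)/(D_ry)^\alpha\to c\qquad\text{for every }y>0.$$

Take $U$ from Lemma 4.1, and extend its functions by zero outside $K$. By Gaussian elimination, its image in this field has a basis $u_1,\dots,u_N$ with distinct exponents $\alpha_1,\dots,\alpha_N$ and leading coefficients $1$. On a fixed large subset of $K$, these functions span the restrictions of $U$. Put

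$$u_j^{(r)}(y)=u_j(D_ry)/(D_r\mathbf 1)^{\alpha_j},$$

so that $u_j^{(r)}(y)\to y^{\alpha_j}$.

Let $f\in\operatorname{Pos}(\mathcal H,\mathbb R^m_+)$. Then $f(D_r^{-1}y)$ is nonnegative on $K$, so it belongs to $\Sigma(U)$. Hence there are matrices $G_r\succeq0$ such that, for each $y>0$,

$$f(y)=u^{(r)}(y)^TG_ru^{(r)}(y)\qquad\text{for all large }r.$$

Lemma 4.2 gives the assertion with $\mathcal A=\{\alpha_1,\dots,\alpha_N\}$. ∎

### 4.2 Two obstructions

**Lemma 4.4** *Let $\alpha,\beta\ge0$ be rational with $\alpha+\beta>1$. The functions*

$$f_\delta=\frac{(s+t-1)^2}{4\delta}+s^\alpha t^\beta(s+t-1)+\delta\qquad(\delta>0)$$

*are nonnegative on $\mathbb R^2_+$. There is no finite $\mathcal A\subset\mathbb Q^2$ such that all of them belong to $\Sigma(\mathbb R[(s,t),\mathcal A])$.*

Proof: Put $l=s+t-1$. Nonnegativity is clear where $l\ge0$. Where $l<0$ we have $s^\alpha t^\beta\le1$, so $f_\delta\ge(l+2\delta)^2/(4\delta)$.

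Suppose that $\mathcal A$ exists, and put $\gamma=\alpha+\beta+1>2$. Choose $d$ so that $d\mathcal A$, $d\alpha$, $d\beta$ and $d\gamma/2$ are integral. Let $W$ be the space of polynomials of degree at most $d\gamma/2$ in $S=s^{1/d}$ and $T=t^{1/d}$. For $g\in W$, let $g^*$ be its homogeneous component of degree $d\gamma/2$.

By (F4), $f_\delta=\sum_i g_{\delta i}^2$ with $g_{\delta i}\in W$. Let $\Lambda$ be the segment $\{l=0\}\cap\mathbb R^2_+$. Since $\gamma>2$,

$$\sum_i g_{\delta i}^2=\delta\ \text{ on }\Lambda,\qquad \sum_i(g_{\delta i}^*)^2=s^\alpha t^\beta(s+t).$$

Regard the pair $(g|_\Lambda,g^*)$ as one function on the disjoint union of $\Lambda$ and $\mathbb R^2_+$. Letting $\delta\to0$ in Lemma 4.2, we obtain $g_i\in W$ with

$$g_i|_\Lambda=0,\qquad \sum_i(g_i^*)^2=S^{d\alpha}T^{d\beta}(S^d+T^d). \tag{3}$$

Each $g_i$ vanishes on an arc of the irreducible curve $S^d+T^d=1$, so it is divisible by $S^d+T^d-1$. Therefore $g_i^*$ is divisible by $S^d+T^d$. The sum in (3) is then divisible by $(S^d+T^d)^2$, whereas the right-hand side is not. ∎

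The second obstruction is classical. Take indices modulo five, and let

$$H(m)=\Big(\sum_{j=1}^5m_j\Big)^2-4\sum_{j=1}^5m_jm_{j+1}$$

be the Horn form, which is nonnegative on $\mathbb R^5_+$ [11]. Let $\Gamma$ be the union of the five faces of $\mathbb R^5_+$ spanned by $e_{j-1},e_j,e_{j+1}$. The following argument is that of Powers and Reznick [16], who adapted it from [11].

**Lemma 4.5** *The restriction of $H$ to $\Gamma$ is not a sum of squares of linear combinations of monomials $m^\lambda$ with $\lambda\in\mathbb Q^5_+$ and $\sum_j\lambda_j=1$.*

Proof: Suppose that $H=\sum g_i^2$ on $\Gamma$, where each $g_i$ is a form of degree $d$ in $m_1^{1/d},\dots,m_5^{1/d}$. On the $j$th face, $H=(m_{j-1}-m_j+m_{j+1})^2$. By irreducibility of the Fermat curve, $g_i$ restricts there to a constant multiple of $m_{j-1}-m_j+m_{j+1}$. Thus $g_i(e_j)=-g_i(e_{j+1})$ for all $j$. Since five is odd, $g_i(e_1)=0$, contradicting $H(e_1)=1$. ∎

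### 4.3 Proof of Theorem 3.3

If $\mathcal F$ is collinear, every $f\in\mathbb R[x,\mathcal F+\mathcal F]$ has the form $x^b\phi(x^v)$ for fixed $b,v$ with $v\ne0$ and a univariate polynomial $\phi$ of bounded degree. It is nonnegative on the orthant exactly when $\phi(t^2)\ge0$ on $\mathbb R$. If $\mathcal F$ is affinely independent, $\operatorname{Pos}(\mathcal F+\mathcal F,\mathbb R^n_+)$ is the copositive cone of order $|\mathcal F|$. Sufficiency now follows from (F2).

For necessity, by (F1) it is enough to find one subset of $\mathcal F$ whose moment matrix cone is not representable. We use three kinds of subsets.

*(i) A convex quadrilateral, or three collinear points and a point off their line.* Label the points so that $a_1,a_2,a_3$ are affinely independent and

$$a_4-a_3=\alpha(a_1-a_3)+\beta(a_2-a_3),\qquad\alpha,\beta\ge0,\quad\alpha+\beta>1.$$

The map $x\mapsto(s,t)=(x^{a_1-a_3},x^{a_2-a_3})$ sends the open orthant onto the open quadrant. After division by $x^{2a_3}$, our polynomials become the quadratic forms in $1,s,t,s^\alpha t^\beta$. These include every $f_\delta$. By Lemmas 4.3 and 4.4, the cone is not representable.

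*(ii) Five affinely independent points.* The dual cone is the copositive cone of order five, which is not a shadow [4].

*(iii) Five points spanning an affine space of dimension three, whose affine dependence has at least three coefficients of the same sign.* Write the dependence as $\sum c_ja_j=0$, $\sum c_j=0$, with $c$ rational. Choose its sign and the labels so that $N=\{j:c_j>0\}$ contains $1,2,4$.

Suppose that the cone is representable, and take $\mathcal A$ from Lemma 4.3. By (F4) we may assume that $\mathcal A\subset\operatorname{conv}\{a_1,\dots,a_5\}$. For each $\alpha\in\mathcal A$, choose rational barycentric coordinates $\lambda(\alpha)\geq0$ with $\lambda_j(\alpha)=0$ for some $j\in N$. They are obtained from any nonnegative rational barycentric coordinates by moving in the direction $-c$. Let $W$ be the span of the monomials $m^{\lambda(\alpha)}$.

For $\varepsilon>0$, the polynomial $H(\varepsilon x^{a_1},x^{a_2},\dots,x^{a_5})$ is nonnegative on the orthant, so it lies in $\Sigma(\mathbb R[x,\mathcal A])$. Taking logarithms shows that the points

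$$m=\rho\,(\varepsilon x^{a_1},x^{a_2},\dots,x^{a_5})\qquad(\rho>0,\ x>0)$$

fill the hypersurface $Y_\varepsilon=\{m>0:m^c=\varepsilon^{c_1}\}$. At these points $m^{\lambda(\alpha)}=\rho\,\varepsilon^{\lambda_1(\alpha)}x^\alpha$. Hence $H$ agrees on $Y_\varepsilon$ with a member of $\Sigma(W)$.

Let $Y$ be the union of the relative interiors of the facets $\{m_j=0\}$ $(j\in N)$ of $\mathbb R^5_+$. Every point of $Y$ is a limit of points of $Y_\varepsilon$ as $\varepsilon\to0$: keep its positive coordinates and solve $m^c=\varepsilon^{c_1}$ for the remaining one. The monomials $m^{\lambda(\alpha)}$ are linearly independent on $Y$, because they are distinct and each survives on at least one of these facets.

Apply Lemma 4.2, evaluating the monomials at the approximating points. It shows that $H$ agrees with a member of $\Sigma(W)$ on $Y$, and hence on its closure. No cyclically consecutive triple contains $\{1,2,4\}$, so this closure contains $\Gamma$. This contradicts Lemma 4.5.

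It remains to find such a subset. Let $\mathcal F$ be neither collinear, nor exceptional, nor an affinely independent set of at most four points. If $|\mathcal F|=4$, it is of type (i). Otherwise choose five points of $\mathcal F$ that are not collinear.

- If they span a plane, they contain three collinear points or a convex quadrilateral [7], so (i) applies.
- If they span dimension three and (iii) does not apply, the nonzero coefficients of their dependence split by sign as $(2,1)$ or $(2,2)$. Again (i) applies.
- If they span dimension four, (ii) applies. ∎

### 4.4 Proof of Theorem 3.4

The cone of forms that are nonnegative on a finite union is the intersection of the cones for the pieces. For a piece of dimension at most one, lift it to the unit sphere and apply (F3) to its image under the monomial map. For a plane with $\tau=4$, apply Hilbert's theorem. This proves sufficiency.

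Conversely, suppose that $\mathbb M_\tau(\mathbb L)$ is representable. Let $V$ be the space of functions $f(x)/\|x\|^\tau$ on the compact set $X$, where $f$ is a form of degree $\tau$. It contains the constants. Take $U$ from Lemma 4.1. We may replace $U$ by its subspace of bounded functions, since only these occur in representations of members of $V_+$. We shall use the following principle.

> $(*)$ If $p\in V_+$, and $h\in V$ is nonnegative on $Z=\{p=0\}\subset X$, then $h=\sum g_i^2$ on $Z$ for some $g_i\in U$.

Indeed, by compactness, for each $\delta>0$ there is $\lambda$ with $h+\delta+\lambda p\in V_+$. Restrict to $Z$, let $\delta\to0$, and apply Lemma 4.2.

Stratify $X$ into finitely many connected semialgebraic analytic manifolds on which the functions of $U$ are analytic. The strata that are open in $X$ have dense union.

*Step 1. If a stratum $M$ is open in $X$ and has dimension $e\ge2$, then $e=2$, $\tau=4$, and $M$ lies in a plane.*

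Fix $o\in M$. Choose an affine chart $x_0=1$ centered at $o$, with coordinates $u=(s,t,v,z)$, where $(s,t,v)\in\mathbb R^e$. We may arrange that $X$ is locally a graph $z=\phi(s,t,v)$ with $\phi(0)=0$ and $D\phi(0)=0$. If the claim fails, then for a suitable $o$ one of the following cases occurs. In each we select polynomials of degree at most $\tau/2$.

- If $e\ge3$, select $v_1-s^2$, $\ t^2-sv_1$, and $v_2,\dots,v_{e-2}$.
- If $e=2$ and $\tau\ge6$, select $t^2-s^3$.
- If $e=2$ and a component $\phi_1$ has nonzero Hessian at $0$, make a linear change so that the coefficient of $s^2$ in $\phi_1$ is $1$, and select $t^2-sz_1$.

Homogenize the selected polynomials to degree $\tau/2$, and let $p\in V_+$ be defined by the sum of their squares. Its zero set $Z$ satisfies

$$o\text{ is not isolated in }Z,\qquad s\ge0\ \text{ and }\ \|u\|=O(s)\ \text{ on }Z\text{ near }o. \tag{4}$$

In the first two cases this follows from $t^2=s^3$. In the third, the equation of $Z$ is

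$$t^2=s^3+as^2t+bst^2+O(\|(s,t)\|^4).$$

It first gives $t=O(|s|^{3/2})$, and then $t^2=s^3(1+o(1))$, so $s\ge0$. For each small $s>0$, there is a solution between $t=0$ and $t=2s^{3/2}$. Thus (4) holds here too.

Let $h=(x_0s+C\|u\|^2)/\|x\|^2\in V$. For large $C$, this function is positive outside any prescribed neighborhood of $o$. By (4), it is then nonnegative on $Z$. Apply $(*)$. Each $g_i$ is analytic on $X$ near $o$ and vanishes at $o$. Therefore $h=O(\|u\|^2)=O(s^2)$ on $Z$ near $o$. But $h$ is bounded below there by a positive multiple of $s$. This contradiction proves Step 1.

Consequently, either (a) holds, or $\tau=4$ and $X$ lies, apart from a set of dimension at most one, in finitely many planes that each meet $X$ in dimension two.

*Step 2. Each such plane $\Pi$ is contained in $X$.*

Suppose not. Then $Y=X\cap\Pi$ is a proper closed subset of $\Pi$ with nonempty interior. In a triangulation of $(\Pi,Y)$, some edge has exactly one adjacent triangle in $Y$. Let $o$ be a general point of this edge. There are local coordinates $(s,y)$ on $\Pi$, analytic and semialgebraic, in which $o=(0,0)$ and $Y=\{y\ge0\}$. By (F5) we may assume that, for a common $d$, every $g(s,t^d)$ with $g\in U$ extends analytically from $t>0$ to the origin. In particular,

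$$|g(s,y)-g(s',y)|\le C_g|s-s'|\qquad\text{for small }s,s'\text{ and small }y>0. \tag{5}$$

Choose distinct lines $\Lambda_1,\Lambda_2\subset\Pi$ through $o$, transverse to the boundary of $Y$, and defined in $\Pi$ by linear forms $l_1,l_2$. Let the linear forms $z_j$ define $\Pi$. The quartic

$$l_1^2l_2^2+\|x\|^2\sum_jz_j^2$$

defines $p\in V_+$ with zero set $Z=Y\cap(\Lambda_1\cup\Lambda_2)$.

On one side of $o$, the line $\Lambda_2$ contains an arc $(o,o']$ disjoint from $Y$. Choose a linear form $l_3$ that vanishes at $o'$ but not at $o$. Fix its sign so that, on $\Lambda_2$, the quadratic form $l_1l_3$ is negative only on $(o,o')$. Then $h=l_1l_3/\|x\|^2\in V$ is nonnegative on $Z$. It vanishes on $\Lambda_1$ and has a simple zero at $o$ along $\Lambda_2$.

Apply $(*)$. Each $g_i$ vanishes on $Y\cap\Lambda_1$. Near $o$, the two lines are graphs $s=\sigma_j(y)$ with $\sigma_j(y)=O(y)$. By (5), $g_i=O(y)$ on $\Lambda_2$ as $y\downarrow0$. Hence $h=O(y^2)$ there, contradicting the simplicity of its zero. This proves Step 2, and (b) follows. ∎

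### 4.5 Proof of Theorem 3.1

The cases in (a) are representable. For $\tau=1$ the cone is polyhedral, for $n\le2$ we use (F3), and for odd $\tau$ with $k=0$ we have $\operatorname{Pos}_\tau(\mathbb L)=\{0\}$. We exclude these cases from now on.

*Even $\tau\ge4$.* Here $\dim X=n-1\ge2$. By Theorem 3.4, the cone is representable exactly when $\tau=4$, $n=3$ and $\mathbb L\cup-\mathbb L=\mathbb R^3$. The last condition means $k\le1$.

*Odd $\tau\ge5$.* Choose a nonzero linear form $l\ge0$ on $\mathbb L$. It is positive on the interior of $\mathbb L$, so

$$f\in\operatorname{Pos}_{\tau-1}(\mathbb L)\iff lf\in\operatorname{Pos}_\tau(\mathbb L). \tag{6}$$

Representability in degree $\tau$ therefore implies representability in degree $\tau-1$, which forces (d). Conversely, if $k=1$, every nonnegative form of odd degree vanishes on the hyperplane $l=0$. Thus $\operatorname{Pos}_\tau(\mathbb L)=l\cdot\operatorname{Pos}_{\tau-1}(\mathbb L)$, and (d) is sufficient. The same identity settles $\tau=3$, $k=1$.

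*Sufficiency of (b).* As in [1], triangulate $\mathbb L$ into cones isomorphic to $\mathbb R^{n-k}\times\mathbb R^k_+$. By completing the square, a quadratic form that is nonnegative on such a cone is a positive semidefinite form plus a copositive form in the last $k$ variables. Apply (F1) and (F2).

*Sufficiency of (c) for $k=2$.* Write $\mathbb L=\mathbb R^2_+\times\mathbb R^{n-2}$, with variables $(x_1,x_2,w)$. A nonnegative cubic has no terms of degree three in $w$. It therefore equals $(1,w^T)A(x_1,x_2)(1,w^T)^T$ for a symmetric matrix polynomial $A$. Nonnegativity is equivalent to $A(1,t^2)\succeq0$ for all $t\in\mathbb R$, and (F2) applies.

*Necessity in degrees two and three.* Put $m=4$ if $\tau=2$, and $m=2$ if $\tau=3$. Suppose that $k\ge m+1$ and that the cone is representable. Choose $m+1$ independent linear forms vanishing on $\mathbb L\cap-\mathbb L$, the first of which is positive on the rest of $\mathbb L$. They map $\mathbb L$ onto the cone over an $m$-dimensional polytope $K$. By (F1), the polynomials of degree at most $\tau$ that are nonnegative on $K$ form a shadow.

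Put $K$ in flag position and apply Lemma 4.3. For $\tau=3$, its conclusion contradicts Lemma 4.4 with $\alpha=\beta=1$, which is the family (2). For $\tau=2$, it writes $H(1,y_1,\dots,y_4)$ as a sum of squares with rational exponents. By (F4), homogenization then contradicts Lemma 4.5. ∎

## 5 Nonhomogeneous model

Let $S\subset\mathbb R^m$ be compact and semialgebraic, and put $\mathbb L=\{\rho(1,w):\rho\ge0,\ w\in S\}$. Then $\mathbb M_\tau(\mathbb L)$ is the cone of moments up to degree $\tau$ of finite measures on $S$.

**Corollary 5.1** *Let $S\subset\mathbb R^m$ be nonempty, compact and semialgebraic, and let $\tau\ge4$. The moment cone of degree $\tau$ of $S$ is representable if and only if $\dim S\le1$.*

Proof: Sufficiency follows from (F3). For necessity, (F1) reduces the question to $\tau=4$. The set $X\cong S$ misses the hyperplane at infinity, so it contains no projective plane. Theorem 3.4 applies. ∎

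For example, the quartics that are nonnegative on a disk do not form a shadow. The degree bound is sharp, because Hildebrand [13] gave an SDP description of the polynomials of degree at most three that are nonnegative on the two-dimensional sphere.

For polytopes, Theorem 3.1 also settles the lower degrees. The quadratic moment cone of a polytope is representable exactly in dimension at most three, and the cubic moment cone exactly in dimension at most one.

## 6 Doubly nonnegative cone relaxation

### 6.1 Exactness

The relaxation in [2, Section 6.1] replaces the moment matrix cone by

$$\mathbb D(\mathcal F)=\{z\in\mathbb R^{\mathcal F+\mathcal F}:z\ge0,\ (z_{\alpha+\beta})_{\alpha,\beta\in\mathcal F}\succeq0\}.$$

Its exactness can be decided for every $\mathcal F$, including the exceptional sets.

**Corollary 6.1** *The cone $\mathbb D(\mathcal F)$ equals the closure of the moment matrix cone if and only if $\mathcal F$ consists of at most four affinely independent points.*

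Proof: Sufficiency is Diananda's theorem. By Theorem 3.3, it remains to exclude exceptional sets and collinear sets with at least three points. In the collinear case, take three consecutive points. In both cases we obtain a point $a_0=\sum_{i\geq1}\lambda_ia_i$ in the relative interior of a simplex with vertices $a_i$, and this simplex contains no further point of $\mathcal F$.

By the arithmetic-geometric mean inequality,

$$f=x^{a_0}\Big(\sum_{i\geq1}\lambda_ix^{a_i}-x^{a_0}\Big)\ge0\quad\text{on }\mathbb R^n_+.$$

The constraints defining $\mathbb D(\mathcal F)$ are strictly feasible, as the moments of the uniform measure on $[1,2]^n$ show. Equality of the two cones would therefore give $f=\sum g_i^2+q$ by duality, where $g_i\in\mathbb R[x,\mathcal F]$ and $q$ has nonnegative coefficients. Since $f(\mathbf 1)=0$, we have $q=0$. By (F4), each $g_i$ is then a multiple of $x^{a_0}$, which is impossible. ∎

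### 6.2 The effect of sparsity

The sparse moment matrix cone of [2, Section 6.2] has support $\bigcup_s(\mathcal F_s+\mathcal F_s)$. By Theorem 3.3, it is not representable as soon as one block $\mathcal F_s$ has at least five points and is not collinear.

Smaller blocks can restore representability. The running example of [2] uses the monomials $x_1^2,x_1x_2,x_2^2,x_3^2,x_4^2$, whose moment matrix cone is not representable. Its sparse version has the blocks $\{x_1^2,x_2^2\}$ and $\{x_1x_2,x_3^2,x_4^2\}$. The corresponding polynomials are

$$c_1x_1^4+c_2x_2^4+Q(x_1x_2,x_3^2,x_4^2),$$

where $Q$ is a quadratic form. Minimizing with $x_1x_2$ fixed shows that such a polynomial is nonnegative on $\mathbb R^4_+$ exactly when, for some $\rho$,

$$\begin{pmatrix}c_1&\rho\\ \rho&c_2\end{pmatrix}\succeq0\qquad\text{and}\qquad Q(m)+2\rho m_1^2\ \text{ is copositive}.$$

By (F2), the sparse moment cone of this example is representable.

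## 7 Concluding remarks

Outside the positive cases of Theorems 3.1, 3.3 and 3.4, and within their hypotheses, the moment cone has no exact SDP description. The loss of exactness in [2] is then shared by every fixed semidefinite relaxation of the cone.

Some cases remain open. We have not decided whether the moment matrix cone of an exceptional four-point set is representable, although its doubly nonnegative relaxation is inexact. For supports not of the form $\mathcal F+\mathcal F$, our results give obstructions but no full classification. For nonpolyhedral cones, we have not classified degrees at most three, and odd degrees at least five are classified only in the compact setting of Corollary 5.1.
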